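\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Do}{\mathrm{do}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Transferring Causal Effects by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification of a confounded causal effect in a target domain where nothing but a proxy of the confounder is recorded. Iglesias-Alonso, Schur, von K\"ugelgen and Peters showed that, under a rank condition, this effect is an explicit function of the source distributions and the target distribution of the proxy. We give a simpler proof of their theorem. The effect is the only unknown entry of a matrix whose rank is at most the number of confounder levels. By assumption, an observed block already attains this rank, and this forces the value of the unknown entry. The proof starts from the structural assignments, inverts no unobserved matrix, and needs no preprocessing of the proxy. The same count covers continuous treatments, outcomes and proxies.
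\end{abstract}

\section{Introduction}

The effect of a treatment $X$ on an outcome $Y$ is often needed in a population where neither has been measured. A hospital may, for instance, wish to predict the benefit of a therapy that so far has been used only elsewhere. If an unrecorded variable $U$, such as frailty, affects both who is treated and who recovers, the records of other hospitals mislead in two ways: they are confounded, and they describe a different mix of patients.

\citet[Thm.~1]{iglesias2025} proved that a single proxy $W$ of a discrete $U$ can resolve both difficulties, provided that its distribution varies enough across the source domains. In this note, we show that their theorem follows from one comparison of ranks.

\subsection{Related work}

\paragraph{Inverting the proxy mechanism.}
Building on \citet{kuroki2014}, \citet{miao2018} identify a causal effect from two discrete proxies by inverting the unobserved matrix $P(W|U)$. The proof in \citep{iglesias2025} follows this route, with the domain label acting as the second proxy. To make $P(W|U)$ square, it first merges levels of $W$, one pair at a time, while preserving a rank.

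\paragraph{Bridge functions.}
The simplest earlier argument known to us that yields the full theorem is that of \citet[Lemma~1 and Supplement~S.1]{shi2020}. It is written for one population but adapts directly to several. It avoids merging by using a one-sided inverse of each of two unobserved matrices, and it already allows the Moore--Penrose inverse in the final formula. \citet{tsai2024} and \citet{rahiminasab2026} use bridge functions to transfer predictors between domains. In these works, the existence of a bridge function and the validity of every solution of the observed bridge equation are separate steps.

\paragraph{Weighting source populations.}
\citet{shi2022} explain synthetic control weights by viewing populations as mixtures of finitely many common types. \citet[Thm.~1]{zhou} transports effects from randomised trials by a formula of the same shape as Eq.~\eqref{eq:formula} below, assuming either mixture weights or a bridge function, together with a range condition. The last line of our proof, which pairs a bridge with weights, also appears there.

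\paragraph{Low-rank completion.}
Treating a counterfactual as a missing entry of a low-rank matrix is an established idea \citep[e.g.,][]{agarwal2021}. The linear algebra that we use is classical, too. It is one entry of the exact skeleton (CUR) decomposition \citep[Thm.~5.5]{hamm2020} and, for an invertible block, a case of Guttman's rank formula for Schur complements \citep{guttman1946}. We prove the little that we need. Our contribution is the observation that the theorem of \citep{iglesias2025} is an instance of this fact.

\subsection{Overview and main contributions}

We recall the model in \S\ref{sec:setting}, state the results and compare the proofs in \S\ref{sec:id}, and close in \S\ref{sec:summary}. Complete proofs are in Appx.~\ref{app:proofs}; they use no result from the works cited above.
\begin{itemize}
\item We prove the identification formula of \citep{iglesias2025}, under the original assumptions, by bounding the rank of a single matrix (Thm.~\ref{thm:main}).
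\item We show that merging proxy levels, which our proof does not need, can be done in one step (Prop.~\ref{prop:merge}), and that the same count handles continuous $W$, $X$ and $Y$ (Prop.~\ref{prop:general}).
\end{itemize}

\section{Causal effects across domains with a proxy}\label{sec:setting}

\paragraph{Data generating process.}
The structural causal model of \citep{iglesias2025} is
\begin{equation}\label{eq:scm}
\begin{gathered}
E:=f_E(N_E),\qquad U:=f_U(E,N_U),\qquad W:=f_W(U,N_W),\\
X:=f_X(U,N_X),\qquad Y:=f_Y(U,W,X,N_Y),
\end{gathered}
\end{equation}
with five jointly independent noise variables. We write $\mathbb{P}$ for its distribution.

\paragraph{Domains.}
The values $e_1,\dots,e_{k_E}$ of $E$ label the source domains. The target distribution $\mathbb{Q}$ arises from the intervention $E:=e_T$, where $e_T$ may be a new label. We know the law of $(E,W,X,Y)$ under $\mathbb{P}$ and the law $\mathbb{Q}_W$ of $W$ under $\mathbb{Q}$.

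\paragraph{Support.}
Each $V\in\{U,W,X,Y\}$ takes values in a finite set $\supp(V)=\{v_1,\dots,v_{k_V}\}$, which is common to all domains, including the target. In \citep{iglesias2025}, every joint configuration has positive probability under $\mathbb{P}$. We use this only to ensure that $\mathbb{P}(E=e_l,X=x)>0$ for all $l$ and $x$.

\paragraph{Matrix notation.}
The letters $p$ and $q$ denote probability mass functions under $\mathbb{P}$ and $\mathbb{Q}$. The $k_W\times k_E$ matrix $P(W|E,x)$ has entries $p(w_j|e_l,x)$, the row vector $P(y|E,x)$ has entries $p(y|e_l,x)$, and the column vector $Q(W)$ has entries $q(w_j)$. Other conditional probability matrices are formed in the same way.

For a matrix $M$, we write $M^\dagger$ for any matrix with
\begin{equation}\label{eq:ginv}
MM^\dagger M=M.
\end{equation}
The Moore--Penrose inverse is always such a matrix. When the rows of $M$ are linearly independent, it equals the right pseudoinverse $M^\top(MM^\top)^{-1}$ used in \citep{iglesias2025}.

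\paragraph{Estimand.}
We seek $q(y|\Do(x))$, the probability that $Y=y$ under the joint intervention $E:=e_T$, $X:=x$.

\section{Identifiability}\label{sec:id}

Our starting point is to place the estimand in one matrix with the three observed quantities:
\begin{equation}\label{eq:B}
B=\begin{pmatrix}M&b\\ r&t\end{pmatrix}
:=\begin{pmatrix}P(W|E,x)&Q(W)\\ P(y|E,x)&q(y|\Do(x))\end{pmatrix}.
\end{equation}
Each column describes a population that receives treatment $x$, by selection in the source domains and by intervention in the target. These populations differ only in their proportions of the $k_U$ hidden types, so $\rank(B)\le k_U$. The hypothesis of \citep{iglesias2025} says that the block $M$ exhausts this rank, which leaves no freedom for the corner $t$.

\begin{assumption}\label{as:rank}
The matrix $P(W|E,x)$ has rank at least $k_U$ for each $x\in\supp(X)$.
\end{assumption}

\begin{theorem}[{\citealp[Thm.~1]{iglesias2025}}]\label{thm:main}
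In the model of \S\ref{sec:setting}, let Asm.~\ref{as:rank} hold. Then every $x\in\supp(X)$ and $y\in\supp(Y)$ satisfy
\begin{equation}\label{eq:formula}
q(y|\Do(x))=P(y|E,x)\,P(W|E,x)^\dagger\,Q(W).
\end{equation}
In particular, any two such models with the same source law of $(E,W,X,Y)$ and the same target law of $W$ have the same causal effect in the target domain.
\end{theorem}

Appx.~\ref{app:main} gives the proof in full.

\begin{remark}[Comparison with earlier proofs]
The earlier proofs factorise $P(W|E,x)=P(W|U)P(U|E,x)$ and then undo the factors in order to express $P(y|U,x)$ through $P(W|U)$. In ours, the hidden variable serves only to give the bound $\rank(B)\le k_U$. The mixture representation behind this bound is shared by all three proofs; for the last column of $B$, it is the adjustment formula. Tab.~\ref{tab:compare} lists the further steps that the rank comparison replaces. The saving is smaller against \citep{shi2020}, whose proof is already short, than against \citep{iglesias2025}.
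\end{remark}

\begin{table}[ht]
\centering\small
\caption{\textbf{Intermediate steps in three proofs of Thm.~\ref{thm:main}.}}
\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
 & Original \citep{iglesias2025} & Adapted from \citep{shi2020} & Appx.~\ref{app:main}\\
\midrule
Merging of proxy levels & yes & no & no\\
Unobserved matrices inverted & one & two (one-sided) & none\\
Proof that these inverses exist & yes & yes & not needed\\
$P(y|U,x)$ expressed through $P(W|U)$ & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Extensions of the argument}

\paragraph{Merged proxies.}
If the rows of $P(W|E,x)$ are dependent, \citet{iglesias2025} read Eq.~\eqref{eq:formula} as a statement about a proxy with merged levels. Thm.~\ref{thm:main} gives identifiability without this convention. The next result recovers their reading as well, and replaces the iterative construction of \citep[Appx.~B.1]{iglesias2025} by a single merge.

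\begin{proposition}\label{prop:merge}
Let Asm.~\ref{as:rank} hold and fix $x\in\supp(X)$. Eq.~\eqref{eq:formula} remains true when $W$ is replaced by any $\tilde W=\varphi(W)$ with $\rank(P(\tilde W|E,x))\ge k_U$. Moreover, $\varphi$ can be chosen so that $P(\tilde W|E,x)$ consists of $k_U$ linearly independent rows.
\end{proposition}

\paragraph{Continuous variables and domain-dependent treatment.}
Extensions to continuous $X$ and $Y$, to a discretised continuous proxy, and to an edge $E\to X$ are discussed in \citep[\S3.1]{iglesias2025}. They can be treated together by counting dimensions in a space of measures.

Keep $E$ and $U$ finite, let $W$, $X$ and $Y$ take values in standard Borel spaces, and allow $X:=f_X(E,U,N_X)$ in Eq.~\eqref{eq:scm}. In place of positivity, suppose that the laws of $X$ in the source domains have the same null sets. Let $\mu_{l,x}$ be a regular conditional law of $(W,Y)$ given $E=e_l$ and $X=x$. Let $\nu_x$ be the law of $(W,Y)$ under $\Do(E:=e_T,X:=x)$, and let $\pi$ map a finite signed measure to its $W$-marginal.

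\begin{proposition}\label{prop:general}
The following holds for $\mathbb{P}_X$-almost every $x$. If $\pi\mu_{1,x},\dots,\pi\mu_{k_E,x}$ span a space of dimension at least $k_U$, then the equation $\sum_l\lambda_l\,\pi\mu_{l,x}=\mathbb{Q}_W$ has a solution $\lambda\in\mathbb{R}^{k_E}$, and every solution satisfies
\[
\nu_x=\sum_{l=1}^{k_E}\lambda_l\,\mu_{l,x}.
\]
\end{proposition}

For finite $W$, one solution is $\lambda=P(W|E,x)^\dagger Q(W)$. Taking $Y$-marginals then gives Eq.~\eqref{eq:formula} for events of $Y$, and for densities when the source laws have them. For discrete $X$, the proposition applies to every $x\in\supp(X)$.

\section{Summary and future work}\label{sec:summary}

The treated source populations and the intervened target population are mixtures of the same $k_U$ components. Once the proxy reveals $k_U$ dimensions, every linear relation among their proxy distributions also holds among their outcome distributions, and the theorem of \citep{iglesias2025} follows. We have not revisited the results of that paper on estimation or on observed covariates. Our count needs a finite-dimensional family of mixtures; it would be useful to have an approximate version for confounders that are only close to discrete.

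\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

Fix $x$ and $y$. In the notation of Eq.~\eqref{eq:B}, the claim is $t=rM^\dagger b$.

\begin{proof}
For $u\in\supp(U)$, put $W_u:=f_W(u,N_W)$, $Y_u:=f_Y(u,W_u,x,N_Y)$ and
\[
a_u:=\bigl(\mathbb{P}(W_u=w_1),\dots,\mathbb{P}(W_u=w_{k_W}),\ \mathbb{P}(Y_u=y)\bigr)^\top .
\]
Whether we condition on $\{E=e_l,X=x\}$ or set $E:=e_T$ and $X:=x$, Eq.~\eqref{eq:scm} gives $(W,Y)=(W_U,Y_U)$. The noise $(N_W,N_Y)$ is independent of $(E,U,X)$, and setting $X$ changes neither $U$ nor $W$. Summing over the values of $U$, we see that the columns of $B$ are $\sum_u p(u|e_l,x)\,a_u$, for $l=1,\dots,k_E$, and $\sum_u q(u)\,a_u$. They all lie in the span of $k_U$ vectors, so Asm.~\ref{as:rank} gives
\begin{equation}\label{eq:sandwich}
k_U\le\rank(M)\le\rank\begin{pmatrix}M&b\end{pmatrix}
\le\rank\begin{pmatrix}M&b\\ r&t\end{pmatrix}\le k_U .
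\end{equation}
Thus neither the added column nor the added row raises the rank. That is, $b=M\lambda$ for some column vector $\lambda$, and $(r\;\;t)=h\,(M\;\;b)$ for some row vector $h$. By Eq.~\eqref{eq:ginv},
\[
rM^\dagger b=hMM^\dagger M\lambda=hM\lambda=hb=t.\qedhere
\]
\end{proof}

\subsection{Proof of Prop.~\ref{prop:merge}}

\begin{proof}
Passing from $W$ to $\tilde W$ replaces groups of rows of $B$ by their sums, which cannot raise the rank. Hence Eq.~\eqref{eq:sandwich} holds for $\tilde W$, and the lines after it prove the first claim.

For the second, Eq.~\eqref{eq:sandwich} shows that $\rank(M)=k_U$. The rows of $M$ sum to the all-ones row $\mathbf{1}\ne0$. Extend $\mathbf{1}$ to a basis of the row space using $k_U-1$ rows of $M$. Keep the corresponding levels of $W$ and merge all others into one. The rows of $P(\tilde W|E,x)$ are then the chosen rows and $\mathbf{1}$ minus their sum, and these again form a basis.
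\end{proof}

\subsection{Proof of Prop.~\ref{prop:general}}

\begin{proof}
Let $K_{u,x}$ be the law of the pair $(W_u,Y_u)$ defined in Appx.~\ref{app:main}. Since $(N_W,N_Y)$ is independent of $(E,U,X)$, Fubini's theorem shows that $K_{U,X}$ is a conditional law of $(W,Y)$ given $(E,U,X)$. Averaging over $U$, and arguing likewise in the intervened model, we obtain
\[
\mu_{l,x}=\sum_u p(u|e_l,x)\,K_{u,x},\qquad
\nu_x=\sum_u q(u)\,K_{u,x},\qquad \pi\nu_x=\mathbb{Q}_W .
\]
The last two identities hold for all $x$. The first holds for almost every $x$ in domain $e_l$, by uniqueness of regular conditional laws. As the finitely many source laws of $X$ share their null sets, it holds simultaneously for all $l$ at $\mathbb{P}_X$-almost every $x$.

Fix such an $x$ at which the dimension condition holds. Let $L$ be the span of the measures $K_{u,x}$, and let $S\subseteq\pi(L)$ be the span of the marginals $\pi\mu_{l,x}$. Then
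\[
k_U\le\dim S\le\dim\pi(L)\le\dim L\le k_U .
\]
Hence $S=\pi(L)$, and $\pi$ is injective on $L$. The first fact gives $\mathbb{Q}_W=\pi\nu_x\in S$, so a solution $\lambda$ exists. For any solution, $\nu_x-\sum_l\lambda_l\mu_{l,x}$ lies in $L$ and has $W$-marginal zero. By the second fact, it vanishes.
\end{proof}

\end{document}
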